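# Testing Polyhedra and Curved Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *test set* for a model object is a finite set of point probes such that any object of a given class that answers them as the model does differs from it by volume at most $\epsilon$. We construct test sets whose size is linear in the description of the model and independent of $\epsilon$, in every fixed dimension and with no assumption of convexity or general position. Every polyhedron with $s$ flags can be tested with $O(s)$ points against all polyhedra with at most $s$ flags. Every semialgebraic solid in a bounded workspace, with $s$ boundary features of bounded degree, can be tested with $O(s)$ points against all solids in the workspace having the same number of features of each dimension and degree. Counting only vertices, as is done for polygons, gives a different answer. In three dimensions the worst case is $\Theta(n^2)$ points for a model whose $n$ vertices are all *proper*, even among simple polyhedra. Without that condition there may be no finite test set.

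**Keywords:** Testing, point probes, teaching sets, polyhedra, semialgebraic sets

## 1 Introduction

An inspection machine holds the drawing of a part and a specimen clamped in a known position. It can ask whether chosen points of space are occupied by the specimen. We would like it to certify the specimen with a number of questions proportional to the size of the drawing, however fine the tolerance. Real parts make this hard. They have slanted faces, bores and fillets, and they are full of coincidences such as coplanar faces, collinear edges and tangent surfaces.

The problem belongs to geometric probing [CY87]. It was formalized by Romanik and Smith [RS90], and it is an approximate form of teaching [GK95]; see [Rom95] for a survey. Romanik and Salzberg [RS95] gave linear test sets for disjoint boxes, and for orthogonal shapes with $n$ vertices in two and three dimensions. They showed that fixing the number of faces does not make such shapes testable, and they named non-orthogonal and curved objects as the eventual goal. Arkin et al. [ABM+97] tested non-degenerate simple polygons with $5n$ points and degenerate ones with $O(n)$ points. They also extended their basic algorithm to higher dimensions. We know of no earlier linear bound for arbitrary polyhedra in three or more dimensions, or for arbitrary curved solids.

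In this paper we prove both bounds. Section 3 shows that a polyhedron in $E^d$ with $s$ flags can be tested with $2^d(d^3+1)s$ points against all polyhedra with at most $s$ flags. A flag is, roughly, an incident vertex, edge, face and so on. Section 4 shows that the linear bound in the number of vertices, valid for polygons, fails in $E^3$. For models with $n$ proper vertices, tested against polyhedra with at most $n$ vertices, the worst case is $\Theta(n^2)$. Section 5 gives a linear bound for all semialgebraic solids of bounded degree in a bounded workspace, when the number of boundary features of each dimension and degree is prescribed.

The main obstacle is that a specimen can omit one feature, imitate it at the test points by slightly moving other features, and spend the saving on a large defect. Our test points make such imitation cost more than it saves.

## 2 Testability

We work in the model of [RS95]. An *object* is a compact subset of $E^d$, $d\ge2$, that is the closure of its interior. Two objects are *consistent* on a finite set $T$ if they contain the same points of $T$. The *error* of $p$ with respect to a target $q$ is the volume $V(p\triangle q)$ of their symmetric difference.

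**Definition.** A finite set $T$ is a *test set* for $q$ in a class $Q$, with error bound $\epsilon$, if every $p\in Q$ consistent with $q$ on $T$ has error at most $\epsilon$. The target is *$k$-testable in $Q$* if for every $\epsilon>0$ it has a test set of at most $k$ points.

A *polyhedron* is a finite union of $d$-simplices. It may be disconnected, and its boundary need not be a manifold. Near each point it coincides with a cone, and the point is a *vertex* if this cone is not a union of parallel lines. A polyhedron in $E^3$ is *simple* if it is homeomorphic to a ball. We identify a set with its indicator function. A *polyhedral function* is a finite integer combination of polyhedra, taken up to null sets.

## 3 General Polyhedra

A *flag* is a chain $F=(F_0\subset\dots\subset F_{d-1})$ of affine subspaces with $\dim F_j=j$. Choose affine coordinates $y$ in which $F_j=\{y_{j+1}=\dots=y_d=0\}$. The *box* $B$ at $F$ with half-widths $\tau_1,\dots,\tau_d$ consists of the $2^d$ points $B(\sigma)$ given by $y_j=\sigma_j\tau_j$, where $\sigma_j=\pm1$. Put $\tau_0=1$ and
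$$\Delta_B(f)=\sum_\sigma \sigma_1\cdots\sigma_d\, f(B(\sigma)).$$

When all the ratios $\tau_j/\tau_{j-1}$ are small, a given affine function $c_0+\sum c_jy_j$ has on $B$ the sign of its first nonzero term. So for a polyhedral function $f$, the sum $\Delta_B(f)$ settles to an integer $J_F(f)$, the *jump* at $F$. Equivalently, take the difference of $f$ across $F_{d-1}$, then the difference of that function across $F_{d-2}$, and so on. The choice of $y$ affects only the sign.

**Definition.** $F$ is a *flag of $f$* if $J_F(f)\neq0$. A vertex of a polyhedron is *proper* if it is the point $F_0$ of one of its flags.

For a convex polytope these are the usual flags of faces, so every polyhedral function has finitely many flags. Jumps are iterated signed sections in the sense of [ABR17], and are local versions of Hadwiger's flag invariants [Had57]. Proper vertices are the "algebraic vertices" of [ABR17].

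Now fix coordinates $x_1,\dots,x_d$. A flag $G$ is *upright* if each $G_j$ projects bijectively onto the first $j$ coordinates. It then has unique *equations*
$$\ell^G_j=x_j-(\text{an affine function of }x_1,\dots,x_{j-1}),\qquad 1\le j\le d,$$
such that $G_{j-1}=\{\ell_j^G=\dots=\ell_d^G=0\}$. At an upright flag we always use $y_j=\ell_j^G$. Its *cone* is $C_G=\{\ell_1^G>0,\dots,\ell_d^G>0\}$, and its *floor* is $\overline{C_G}\cap G_{d-1}$. If $G$ is not upright, its cone is empty, its floor is all of $G_{d-1}$, and its only *equation* is an affine function defining $G_{d-1}$.

The following expansion is a variant of the signed cone decomposition in [Law91].

**Lemma 1.** Let $f$ be a polyhedral function and $p$ a polyhedron.

(a) $f=\sum_G J_G(f)\,C_G$ almost everywhere.

(b) Each extreme point of the convex hull of the support of $f$ is the point of a flag of $f$.

(c) The point of each flag of $p$ is a vertex of $p$.

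(d) The floors of the flags of $p$ cover $\partial p$.

**Proof.** (a) Call the $x_d$ direction vertical. On almost every vertical line, $f$ is the sum of its steps. Hence $f=\sum_H f_H\cdot\{\ell_H>0\}$, where $H=\{\ell_H=0\}$ ranges over non-vertical hyperplanes and $f_H(x_1,\dots,x_{d-1})$ is the difference of $f$ across $H$. Expand each $f_H$ by induction on $d$.

(b) Choose coordinates so that the extreme point $v$ is the unique minimum of $x_1$ on the support. Points of flags lie in the support. If $v$ were not one of them, all the cones in (a) would avoid a neighborhood of $v$, and $f$ would vanish there.

(c) Suppose that near $F_0$ the polyhedron is invariant along a direction $w$. There it is a Boolean combination of halfspaces whose defining functions are constant along $w$. Let $y_m$ be the last coordinate that varies along $w$. None of these functions has its first nonzero term at index $m$. So membership of $B(\sigma)$ does not depend on $\sigma_m$, and $J_F(p)=0$.

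(d) The boundary is the union of the supports of the differences of $p$ across hyperplanes. If the difference across a vertical hyperplane is nonzero, it has a flag by (b). That hyperplane is then the floor of a non-upright flag of $p$. Across any other hyperplane, (a) shows that the difference is supported on floors. Lemma 1 □

Let $B$ be a box at an upright flag $F$, with $1>\tau_1>\dots>\tau_d$. The *terms* of a nonzero affine function $g=c_0+\sum c_j\ell_j^F$ on $B$ are the numbers $|c_j|\tau_j$, $0\le j\le d$. A term *dominates* if it exceeds the sum of the others. If none does, $g$ is *ambiguous* on $B$, and its two largest terms are within a factor $d$ of each other. We say that a flag $G$

- *spoils* $B$ if one of its equations is ambiguous on $B$;
- *fits* $B$ if it is upright and term $j$ dominates in $\ell_j^G$ for every $j$;
- is *silent* on $B$ if its floor misses $B$ and $\Delta_{B+w}(C_G)=0$ for all sufficiently small translations $w$.

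If $G$ fits $B$, then
$$\text{every coefficient of }\ell^G_j-\ell_j^F\text{ in the basis }1,\ell_1^F,\dots,\ell_d^F\text{ has absolute value less than }\tau_j/\tau_{j-1}.\tag{1}$$

**Lemma 2.** A flag that does not spoil $B$ either fits $B$ or is silent on it, and no flag does both. If every flag of a polyhedron $p$ fits $B$ or is silent on it, then
$$\Delta_B(p)=\sum_{G\text{ fits }B}J_G(p).$$

**Proof.** If $G$ does not spoil $B$, none of its equations vanishes on $B$, so its floor misses $B$. A non-upright $G$ is therefore silent. For upright $G$, the sign of $\ell_j^G$ on $B$ is constant or equals $\pm\sigma_i$ for some $i\le j$. If $G$ fits, $C_G$ contains only $B(1,\dots,1)$, and $\Delta_B(C_G)=1$. Otherwise some $\sigma_i$ affects none of the signs, and the sum cancels. These signs persist under small translations.

For the last statement, $B$ misses $\partial p$ by Lemma 1(d). Translate $B$ slightly, to a position where Lemma 1(a) holds at all its points. Lemma 2 □

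**Theorem 1.** Every polyhedron in $E^d$ with $s$ flags is $2^d(d^3+1)s$-testable in the class of all polyhedra with at most $s$ flags.

**Proof.** Choose generic coordinates, so that all flags of the target $q$ are upright. We place $d^3+1$ boxes at each of them, making $M=(d^3+1)s$ boxes in all.

Write $\ell_j^F=x_j+b_{j0}+\sum_{0<h<j}b_{jh}\ell_h^F$, and put $b_j^F=(b_{j0},\dots,b_{j,j-1})$. For each $j$, rank the boxes from $1$ to $M$ in increasing lexicographic order of the key
$$(b_1^F,\dots,b_j^F,\,-b_{j+1}^F,\dots,-b_d^F)$$
of their flags, breaking ties arbitrarily. Call this rank $\rho_j(B)$. With $N=2M+1$, give $B$ the half-widths
$$\tau_j(B)=t^{\rho_j(B)N^j}.$$
The test points are the points of these boxes. Below, $t>0$ is sufficiently small, and all constants depend only on $q$. In particular $\Delta_B(q)=J_F(q)\ne0$ for each box $B$ at $F$.

Since $MN^{j-1}<N^j/2$, for $0\le i<j$ we have
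$$\tau_j(B)/\tau_i(B)=t^\alpha,\qquad\text{where }\alpha\text{ is an integer and }(\rho_j(B)-\tfrac12)N^j<\alpha\le\rho_j(B)N^j.\tag{2}$$
These intervals are disjoint for different pairs $(j,B)$, so $\alpha$ determines $B$.

**Claim 1a.** No flag spoils more than $d^3$ boxes.

**Proof.** Let $\Lambda$ be the finite set of linear functionals $g\mapsto c_j$ on the $(d+1)$-dimensional space of affine functions, taken over all $j$ and all flags of $q$. Given $g\neq0$, scan $\Lambda$ in increasing order of $|\lambda(g)|$ and select a basis greedily. Each $\lambda\in\Lambda$ is a combination, with bounded coefficients, of basis elements selected no later than it. So $|\lambda(g)|$ is within a constant factor of $|\lambda'(g)|$, where $\lambda'$ is the last basis element selected by that time.

If $g$ is ambiguous on $B$, some ratio $|c_i/c_j|$ is within a factor $d$ of a power $t^\alpha$ from (2). Hence so is the ratio of the absolute values of two basis elements at $g$, up to a further constant factor. For small $t$, one pair of basis elements can serve only one $\alpha$. Thus $g$ is ambiguous on at most $\binom{d+1}2\le d^2$ boxes. A flag has at most $d$ equations. Claim 1a □

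The next claim is the reason for the rankings. It says that a flag doing its own job cannot help to imitate another.

**Claim 1b.** If $G$ fits a box $B$ at $F$, then $G$ is silent on every box $B'$ at any other flag $F'$ of $q$.

**Proof.** By (1) and (2), on $B'$ the difference $\ell_j^G-\ell_j^F$ is $o(\tau_{j-1}(B'))$ as $t\to0$. It is $o(\tau_j(B'))$ if $\rho_j(B)>\rho_j(B')$. This gives two rules for signs at $B'(\sigma)$.

(i) If $\ell_j^F\ne\ell_j^{F'}$, expand $\ell_j^F$ in the coordinates of $F'$. Its first nonzero term has index less than $j$, and $\ell_j^G$ has the sign of that term.

(ii) If $\ell_j^F=\ell_j^{F'}$ and $\rho_j(B)>\rho_j(B')$, then $\ell_j^G$ has sign $\sigma_j$.

Let $i$ and $m$ be the first and last indices at which the equations of $F$ and $F'$ differ. Then $b_h^F=b_h^{F'}$ for $h<i$, and $b_i^F\ne b_i^{F'}$.

Suppose first that $b_i^F>b_i^{F'}$ lexicographically. Then $\rho_j(B)>\rho_j(B')$ for all $j\ge i$. For $j>m$, the sign of $\ell_j^G$ is $\sigma_j$ by (ii). The sign of $\ell_m^G$ does not depend on $\sigma_m$, by (i). For $j<m$, even the value of $\ell_j^G$ does not depend on $\sigma_m$. So the alternating sum for $C_G$ cancels, and it still cancels after a small translation. Also $\ell_d^G$ does not vanish on $B'$, by (i) or (ii). Thus $G$ is silent.

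Suppose instead that $b_i^F<b_i^{F'}$. Because of the reversed signs in the keys, $\rho_j(B)>\rho_j(B')$ for all $j<i$. By (ii), a point of $B'$ in $\overline{C_G}$ must have $\sigma_j=1$ for all $j<i$. At such a point the first nonzero term of $\ell_i^F$ is negative, so $\ell_i^G<0$ by (i). Hence $B'$ misses $\overline{C_G}$, and again $G$ is silent. Claim 1b □

Now let $p$ be consistent with $q$ and have at most $s$ flags. Say that a flag of $p$ is *attached* to $F$ if it fits a box at $F$. By Claim 1b it is attached to at most one flag of $q$.

Suppose that $u>0$ flags of $q$ have nothing attached to them. Then at most $u$ flags of $p$ are unattached, and together they spoil at most $ud^3$ boxes. So among the $u(d^3+1)$ boxes at those flags of $q$, some box $B$ is spoiled by no unattached flag. The unattached flags are silent on $B$ by Lemma 2, and the attached ones by Claim 1b. Therefore $\Delta_B(p)=0\ne\Delta_B(q)$, a contradiction.

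Hence attachment is a bijection $F\mapsto G(F)$ from the flags of $q$ to those of $p$. Lemma 2, applied to a box that $G(F)$ fits, gives $J_{G(F)}(p)=J_F(q)$. By (1), the equations of $G(F)$ are within $O(t)$ of those of $F$. By Lemma 1(b), $p$ and $q$ lie in a ball $\Omega$ that depends only on $q$. Finally, Lemma 1(a) gives
$$V(p\triangle q)\le\sum_F|J_F(q)|\;V\big((C_F\triangle C_{G(F)})\cap\Omega\big)=O(t),$$
which is at most $\epsilon$ for small $t$. Theorem 1 □

The linear order is optimal in the worst case. A union of $m$ disjoint simplices has $(d+1)!\,m$ flags. For small $\epsilon$ it needs a test point in each simplex, since an unprobed simplex could be shrunk.

Two special cases are worth recording. First, a polyhedron in $E^3$ with manifold boundary and $e$ edges has at most $4e$ flags, one for each choice of an edge, an endpoint and an adjacent face. Equality holds if no two edges at a vertex are collinear. Such a target is therefore $O(e)$-testable among all polyhedra with manifold boundary and at most $e$ edges.

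Second, an orthogonal shape has exactly $d!$ flags at each proper vertex, because all coordinate flags there have the same jump up to sign. So in any fixed dimension, an orthogonal shape with $n$ proper vertices is $O(n)$-testable among orthogonal shapes with at most $n$ proper vertices, in arbitrary orientations.

## 4 Polyhedra with a Given Number of Vertices

Let $P_n$ be the class of polyhedra in $E^3$ with at most $n$ vertices. We first show that improper vertices can prevent testing altogether.

Let $A=[0,2]^2\times[-1,0]$ and $A'=[1,3]^2\times[0,1]$. Their union has 18 vertices: the 16 corners and the improper vertices $(1,2,0)$ and $(2,1,0)$. Put $w=x+y-3$. Given any finite set of test points, choose $\gamma>0$ so that none has $0<w\le2\gamma$. Replace the top of $A$ by the plane $z=-\kappa(w-\gamma)$, and the bottom of $A'$ by $z=-\kappa(w-2\gamma)$, where $\kappa>0$ is small. The two pieces are now disjoint and have only 16 vertices.

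No test point changes its label. For small $\kappa$ only positive points with $z=0$ are in question. Those with $w\le0$ remain in the lower piece, and those with $w>2\gamma$ remain in the upper piece. With two distant copies of $A\cup A'$ we save four vertices, which pay for a huge tetrahedron far away. This target has no finite test set in $P_{36}$.

The same shape shows that the eight points per vertex in the proof of [RS95, Theorem 4] require the vertices to be proper. Take four copies and lift each upper box very slightly. Those test points notice nothing, and the eight vertices saved pay for an extra box.

**Theorem 2.** Every polyhedron in $E^3$ with $n$ vertices, all of them proper, is $O(n^2)$-testable in $P_n$.

**Proof.** Let $\mathcal V$ be the vertex set of the target $q$. Choose coordinates in which all flags of $q$ are upright and $x_1$ is injective on $\mathcal V$. We use two groups of test points.

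For the first group, choose one flag of $q$ at each vertex and place $3n+1$ boxes there. Their half-widths are $\tau_j(B)=t^{e_j(B)}$, where $0<e_1(B)<e_2(B)<e_3(B)$ and all the exponents together are linearly independent over $\mathbb Q$.

**Claim 2a.** Every $p\in P_n$ consistent on these boxes has a vertex within $o(1)$ of each point of $\mathcal V$, uniformly as $t\to0$.

**Proof.** Apply Lemma 1(b) to the successive differences of $p$ along a flag, and then Lemma 1(c). This shows that each subspace in a flag of $p$ is spanned by vertices of $p$. So the ratios $c_i/c_j$ in the equations of these flags are values of rational functions of the $3n$ vertex coordinates. The functions come from a finite list that does not depend on $p$ or $t$. Any $3n+1$ functions from the list satisfy a nonzero polynomial relation, and we fix one relation for each choice.

Suppose the flags of $p$ spoil $3n+1$ boxes. Then $3n+1$ such ratios have absolute values within a factor $3$ of powers of $t$ whose exponents are linearly independent over $\mathbb Q$. For small $t$, one monomial of their relation exceeds the sum of all the others. This is impossible.

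Hence each $v\in\mathcal V$ has an unspoiled box $B$. Since $\Delta_B(p)=\Delta_B(q)\ne0$, Lemma 2 gives a flag of $p$ that fits $B$. Its point is a vertex of $p$, and it is within $o(1)$ of $v$ by (1). Claim 2a □

The second group does not depend on $t$. The planes spanned by $\mathcal V$ cut space into open *cells*. The boundary of any polyhedron in $E^3$ can be triangulated with its own vertices, by triangulating each face. Fix such a triangulation of $\partial q$.

For $v\in\mathcal V$, project centrally from $v$ onto the plane $\Pi_v=\{x_1=x_1(v)+1\}$, using only rays on which $x_1$ increases. Let $W_v$ be the image of the vertices higher than $v$. The planes through $v$ spanned by $\mathcal V$ cut $\Pi_v$ in lines. To *probe* a point of $\Pi_v$ off these lines means to put a test point in the cell in which its ray from $v$ starts.

A triangle spanned by $\mathcal V$ and containing $v$ has a *trace* on $\Pi_v$, formed by the rays that start along it. A nonempty trace is a segment, ray or line, and its endpoints lie in $W_v$. The triangles of $\partial q$ at $v$ draw a simple planar graph on a small sphere about $v$, so they have at most $3n$ traces. Cutting these at the points of $W_v$ gives at most $4n$ *pieces*.

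On each piece, mark a point that lies on only one of the lines, and probe just on either side of it. Also probe $w\pm\delta u$ for each $w\in W_v$, where $u$ is a generic direction in $\Pi_v$ and $\delta$ is small. As in [KM88], every triangle spanned by $W_v$ contains one of these last points in its interior: consider the line in direction $u$ through its middle vertex. The second group has at most $10n^2$ points.

Suppose that no $t$ gives a test set. Then there are $t_k\to0$ and polyhedra $p_k\in P_n$, consistent for $t=t_k$, with error greater than $\epsilon$. By Claim 2a their vertices converge bijectively to $\mathcal V$. Pass to a subsequence in which their oriented boundary triangulations are combinatorially the same.

Coning from a vertex writes $p_k$ as a signed sum of tetrahedra. So $p_k$ converges in volume to a union of cells $X$, which is a signed sum of tetrahedra spanned by $\mathcal V$. It agrees with $q$ on the second group. Its boundary is covered by the nondegenerate limits of the boundary triangles, which we call *limit triangles*. Two limit triangles in different planes have disjoint relative interiors, since a transversal crossing would already be present in $p_k$.

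**Claim 2b.** $X=q$ up to a null set.

**Proof.** Suppose that $f=X-q$ is nonzero. The points of its flags lie in $\mathcal V$. By Lemma 1(b), $x_1$ has a unique minimum $v\in\mathcal V$ on the support of $f$. The values of $f$ near $v$ along rays therefore define a nonzero function $f_v$ on $\Pi_v$ with bounded support.

The target changes value across each marked point, and hence so does $X$. Thus the marked point lies on the trace of a limit triangle. This trace is on the same line as the piece and has its endpoints in $W_v$, so it contains the whole piece. Consequently $f_v$ is constant on each region cut out by the traces of the limit triangles.

Two such traces on different lines can meet only at an endpoint of one of them, which is in $W_v$. So a region where $f_v\neq0$ is a bounded polygon, possibly with holes and slits, whose corners are in $W_v$. It contains an open triangle spanned by $W_v$, and hence a probed point. This contradicts the agreement of $X$ and $q$. Claim 2b □

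Therefore $V(p_k\triangle q)\to0$, a contradiction. The two groups contain at most $8n(3n+1)+10n^2$ points. Theorem 2 □

The matching lower bound uses two skew rows of features, in the spirit of Chazelle's polyhedron [Cha84].

**Theorem 3.** For every $k\ge1$ there is a simple polyhedron with $n=24(k+1)$ vertices, all proper, that needs $k^2$ test points whenever $\epsilon<1/(27k^2)$. This holds even in the class of simple polyhedra with $n$ vertices.

**Proof.** Join the plates $[-5,5]^2\times[-1,0]$ and $[-5,5]^2\times[1,2]$ by the pillar $[3,4]^2\times[0,1]$. For $1\le i\le3k$, put $a_i=(i/(3k),0,0)$ and $b_i=(0,i/(3k),1)$.

On the lower plate stand pairwise disjoint tiny tetrahedra, called *studs*. The $i$th stud has $a_i$ as a corner of its base, and its other three corners lie in $y<0$. Similarly, hang studs from the upper plate at the points $b_i$, with their other corners in $x<0$.

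The resulting target $q$ is simple and has $24+24k$ vertices. At each vertex it is locally a pointed convex cone, possibly together with a halfspace. A halfspace has no jumps, so all the vertices are proper.

For $1\le i,j\le k$, let $T_{ij}$ be the tetrahedron with vertices $a_{3i-2},a_{3i},b_{3j-2},b_{3j}$. It has volume $2/(27k^2)$ and meets $q$ only in two of its edges. Its points have the form $((1-z)\alpha,z\beta,z)$, where $\alpha$ and $\beta$ range over the $i$th and $j$th of $k$ disjoint intervals. So the sets $T_{ij}\setminus q$ are pairwise disjoint. A set of fewer than $k^2$ test points misses one of them. For this pair $i,j$ we build $p$ in three steps.

1. Move $a_{3i}$ and $b_{3j}$ slightly away from the centroids of the bases of their studs. The two studs grow.
2. Add the convex hull $T$ of $a_{3i-2},a_{3i-1},a_{3i},b_{3j-2},b_{3j-1},b_{3j}$, in their new positions.
3. Remove a very thin slice from the foot of the pillar.

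The column $T$ meets each plate in a thin triangle. It lies in $\{x\ge0,\ y\ge0\}$, so it meets the unchanged studs only at its own vertices. For a small fixed $\lambda>0$, the function $y-\lambda x$ is larger at the other five vertices of $T$ than at $a_{3i}$, and smaller at the other three corners of that stud. Thus $T$ meets this stud only at $a_{3i}$. The same argument applies at $b_{3j}$.

It follows that $p$ is assembled from convex polytopes by successive gluings along boundary discs, so it is simple. The column has replaced the pillar as the connection between the plates. It uses only existing vertices, so $p$ has $n$ vertices.

The negative test points are at positive distance from $q\cup T_{ij}$, so they remain negative if the motions are small. The positive ones remain positive if the slice is thin. Yet the error of $p$ tends to $2/(27k^2)$ as these changes shrink. Theorem 3 □

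## 5 Curved Shapes

A *solid* is a semialgebraic object. We describe its boundary by its surfaces, the curves that bound its faces on those surfaces, the points that bound its edges on those curves, and so on. For the standard facts about semialgebraic sets used below, see [BCR98].

A *variety* is an irreducible algebraic subset of $\mathbb C^d$, and its degree is that of its projective closure. A *chain* of dimension $j$ is a sequence $\nu=(\mathbb C^d=Y_d\supset\dots\supset Y_j)$ of varieties defined by real polynomials, with $\dim Y_i=i$. We call $Y_j$ the variety of $\nu$, and $\deg Y_j$ its degree. Deleting $Y_j$ gives the *parent* of $\nu$.

Let $M_\nu$ be the $j$-manifold of real points of $Y_j$ that are nonsingular on every $Y_i$. "Null" and "almost every" refer to $j$-dimensional measure on $M_\nu$. A subset is *full* if its complement is null.

For a semialgebraic set $X$, define $X_\nu\subseteq M_\nu$ recursively. For the chain $(\mathbb C^d)$ it is $X$ itself. Let $\partial X_\nu$ be the set of points of $M_\nu$ near which $X_\nu$ is neither full nor null. For a child $\mu$ of $\nu$, put $X_\mu=\partial X_\nu\cap M_\mu$.

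**Definition.** A chain $\nu$ is a *feature* of $X$ if $X_\nu$ is not null. The *inventory* of $X$ records how many features it has of each dimension and degree.

For example, a capped circular cylinder has three two-dimensional features and four one-dimensional ones, since each rim is counted on both of its surfaces.

A semialgebraic set of dimension less than $j-1$ cannot locally separate a $j$-manifold. So $\partial X_\nu$ has dimension $j-1$ at each of its points. It is therefore covered by the varieties of the child features of $\nu$, and these are finite in number. If there are none, $X_\nu$ is full or null on each component of $M_\nu$.

We also use two standard facts about limits of varieties [Chi89].

**(L1)** A sequence of $j$-dimensional varieties of degree $\delta$ has a subsequence whose projective closures converge to a cycle $\sum m_iZ_i$. Here the $Z_i$ are irreducible of dimension $j$, the $m_i$ are positive integers, and $\sum m_i\deg Z_i=\delta$. As sets, the closures converge to $\bigcup Z_i$ in the Hausdorff metric.

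**(L2)** Suppose the limit is a single variety $Z$ with multiplicity one. Near each nonsingular point of $Z$, the varieties are eventually graphs of holomorphic maps over the tangent space. These maps converge, with their derivatives, to the map for $Z$.

For varieties defined by real polynomials, and near a real point, (L2) also gives smooth convergence of the real loci.

**Theorem 4.** For all $d$ and $D$ there is a constant $c(d,D)$ with the following property. Let $q$ be any solid in the unit ball of $E^d$ with $s$ features, each of degree at most $D$. Then $q$ is $c(d,D)s$-testable in the class of all solids in the unit ball with the same inventory.

**Proof.** The *surfaces* of a solid are the varieties of its $(d-1)$-dimensional features. They cover its boundary. The surfaces of $q$ cut $E^d$ into finitely many open *cells*, and $q$ is a union of cells up to a null set. There may be on the order of $s^d$ cells, so we cannot probe them all.

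**Claim 4a.** Let $\nu$ be a chain of dimension $j$. For almost every $x\in M_\nu$ there is a list of $2^{d-j}$ cells with the following property. For every union of cells $X$, the set $X_\nu$ is full near $x$ if $X$ contains an odd number of entries of the list, and null near $x$ otherwise.

**Proof.** This is clear for $j=d$. Let $\mu$ be a child of $\nu$. There are only finitely many unions of cells. So almost every $x\in M_\mu$ has a neighborhood in $M_\nu$ in which all the sets $\partial X_\nu$ lie in $M_\mu$. We may take this neighborhood to be cut by $M_\mu$ into two connected sides. Each $X_\nu$ is full or null on each side. The set $X_\mu$ is full near $x$ if the two sides differ, and empty near $x$ otherwise. Concatenate the lists for one point on each side. Claim 4a □

For each feature $\nu$ of $q$, take such a list at one point of each component of $M_\nu$, and at one point near which $q_\nu$ is full. Place a test point in every listed cell. Call these the *cell points*. The manifold $M_\nu$ is defined by polynomials whose number and degrees are bounded in terms of $d$ and $D$, so it has a bounded number of components. Thus there are $O(s)$ cell points.

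**Claim 4b.** If a union of cells $X$ agrees with $q$ on the cell points, then every feature of $q$ is a feature of $X$. If $X$ has no other features, then $X=q$ up to a null set.

**Proof.** The first statement follows from the lists taken where $q_\nu$ is full. By Claim 4a, $(X\triangle q)_\nu=X_\nu\triangle q_\nu$ up to a null set, for every chain $\nu$. If $X\triangle q$ is not null, take a feature $\nu$ of it of least dimension. This is a feature of $X$ or of $q$, and hence of $q$. By minimality, $(X\triangle q)_\nu$ is full on some component of $M_\nu$. The list for that component distinguishes $X$ from $q$, a contradiction. Claim 4b □

Next we fix the positions of the surfaces, by a dimension count of the kind used in [Son02]. Put $K=\binom{D+d}{d}$. On each surface of $q$, mark $DK+1$ points that lie on no other surface and near which $\partial q$ is a smooth piece of that surface. We choose them so that:

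$(*)$ A complex polynomial of degree at most $D$ that vanishes identically on no surface of $q$ vanishes at fewer than $K$ marked points.

To achieve this, mark the points one at a time. For each subset of the earlier points, consider the space of polynomials of degree at most $D$ vanishing on that subset. If some member is not identically zero on the current surface, avoid the zeros of one such member. This is possible because the eligible points are Zariski dense in the surface. For a polynomial as in $(*)$, each successive marked zero then lowers the dimension of the space vanishing at its marked zeros so far. That dimension starts at $K$ and stays positive, which proves $(*)$.

At each marked point, add the two test points at distance $t$ along the normal. For small $t$, one is positive and the other negative. The total number of test points is at most $c(d,D)s$.

Suppose that no $t$ gives a test set. Take $t_k\to0$ and solids $p_k$ in the class, consistent for $t=t_k$, with error greater than $\epsilon$. We pass to subsequences freely.

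**Claim 4c.** Along a subsequence, $p_k$ converges in volume to a union of cells $X$ that agrees with $q$ on the cell points.

**Proof.** By (L1), we may assume that each surface of $p_k$ converges to a cycle. The boundary of $p_k$ passes between the two test points at each marked point, so these cycles cover the marked points.

Suppose that $u$ surfaces of $q$ are not components of the cycles. The total degree of the cycles equals that of the surfaces of $q$. So there are at most $Du$ components other than surfaces of $q$, each of degree at most $D$. By $(*)$ they contain at most $DuK$ marked points. But they must contain all $u(DK+1)$ marked points of the missing surfaces. Hence $u=0$, and there are no other components.

Therefore every compact subset of a cell eventually misses $\partial p_k$. Along a subsequence, $p_k$ converges locally uniformly on each cell to $0$ or to $1$. Convergence in volume follows because all the solids lie in the unit ball. Claim 4c □

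It remains to show that no new feature can appear in the limit.

**Claim 4d.** Every feature of $X$ is a feature of $q$.

**Proof.** We prove the following statements by downward induction on $j$.

(i) The $j$-dimensional features of $X$ are those of $q$.

(ii) The $j$-dimensional features of $p_k$ can be labeled $\nu_k$, bijectively by those of $q$ and compatibly with parents. The variety of $\nu_k$ converges to that of $\nu$ with multiplicity one.

(iii) For each such $\nu$, almost every point of $M_\nu$ has a neighborhood in $E^d$ in which, for all large $k$, the sets $(p_k)_{\nu_k}$ and $X_\nu$ are both full or both null.

The case $j=d$ follows from the proof of Claim 4c. Assume the statements in all dimensions at least $j\ge1$. By (L2), $M_{\nu_k}$ converges smoothly to $M_\nu$ near each point of $M_\nu$. By (L1), we may assume that the varieties of the child features of each $\nu_k$ converge to cycles. Let $L_\nu$ be the union of their components.

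Take $x\in M_\nu\setminus L_\nu$. In a suitable fixed neighborhood of $x$, for large $k$, the manifold $M_{\nu_k}$ is connected and misses $\partial(p_k)_{\nu_k}$. So $(p_k)_{\nu_k}$ is full or null there. By (iii), the same holds for $X_\nu$. Thus $\partial X_\nu\subseteq L_\nu$, and the variety of each child of $\nu$ that is a feature of $X$ is a component of $L_\nu$.

Let $q$ have $m$ features of dimension $j-1$, of total degree $\delta$. Since the inventories agree, there are $m$ limit cycles in all, also of total degree $\delta$. By Claim 4b, the pairs (parent, component of a limit cycle) include all $m$ of these features of $q$, and they already account for the whole degree. So there are no other components, and each of these occurs exactly once, with multiplicity one. As there are $m$ nonzero cycles, each has exactly one component. This proves (i) and (ii) for $j-1$.

For (iii), let $\mu$ be a child feature of $\nu$. Almost every $x\in M_\mu$ lies on the variety of no other child feature of $\nu$. Near such an $x$, (L2) shows that $M_{\mu_k}$ cuts $M_{\nu_k}$ into two connected sides, which converge to the two sides of $M_\mu$ in $M_\nu$. On each side $(p_k)_{\nu_k}$ is full or null. By (iii) for $\nu$, it eventually agrees with $X_\nu$ on the corresponding side. Hence the two sides differ for $p_k$ exactly when they differ for $X$. This is (iii) for $\mu$. Claim 4d □

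By Claims 4b and 4d, $X=q$ up to a null set. So $V(p_k\triangle q)\to0$, a contradiction. Theorem 4 □

Theorem 4 allows singular surfaces, tangencies and any number of faces on one surface. It therefore applies, for example, to solids bounded by spline patches of bounded degree. Disjoint simplices again show that the linear order is optimal in the worst case. For polyhedra, Theorem 1 asks less of the specimen: it bounds only the number of flags and needs no workspace.

## 6 Conclusion

Linear testing extends from orthogonal shapes to all polyhedra and to all bounded-degree semialgebraic solids in a bounded workspace, provided the class is defined by flags or by inventory. The number of vertices, which suffices in the plane, gives a quadratic worst case in three dimensions even when all vertices are proper.

Several questions remain. We do not know the right exponent for $n$ proper vertices when $d\ge4$. Our test points can lie extremely close to the boundary, and we have not bounded the precision or the time needed to compute them. Finally, the target here has a known position and scale. Accepting all of its congruent or similar copies, as a robot picking parts from a bin must do, is a separate problem.
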